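\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\Saug}{S^{\mathrm{aug}}}
\DeclareMathOperator{\dist}{dist}

\title{Can Data Augmentation Force Margin on Every Classifier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajput et al.\ (2019) asked whether data augmentation can force every empirical risk minimizer to have margin. Their guarantees cover linear classifiers, and classifiers that are assumed to be constant on small convex hulls. We remove all assumptions on the classifier. We generate Gaussian perturbations from a seed shared by all inputs, and we predict by a majority vote over perturbations of the test point generated from the same seed. For every fixed $c<1$ and every set of $n$ labeled points in $\R^d$, polynomially many perturbations force the vote of \emph{every} classifier that fits them to have at least $c$ times the largest margin that any classifier can have. The perturbations are computed in polynomial time, and they can be chosen to preserve linear separability. We also prove lower bounds that hold for every test-time rule. They show that our trade-off between the margin and the number and norm of the perturbations is asymptotically sharp, and that our exponent of $n$ is optimal as $c^2$ decreases to the reciprocal of an integer. Finally, $\Theta(\sqrt d)$ bounded perturbations per point are necessary and sufficient to force positive margin deterministically.
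\end{abstract}

\section{Introduction}

Data augmentation (DA) enlarges a training set with perturbed copies of its points. It has been routine in image classification at least since Krizhevsky et al.\ \cite{ksh}, who also averaged their predictions over perturbed copies of each test image. One reason to use it is robustness. Trained networks often change their predictions under very small perturbations \cite{szegedy}, and one hopes that a model which fits many noisy copies of a point is correct on a whole ball around it.

Rajput, Feng, Charles, Loh and Papailiopoulos \cite{rajput} made this hope precise. They asked how much augmentation forces \emph{every} empirical risk minimizer (ERM) to have margin on the original data. They showed that $N\ge Cd$ random perturbations of norm $r$ per point force margin of order $r\sqrt{\log(N/d)/d}$ on every linear separator. For nonlinear classifiers they obtained the same bound by assuming that the classifier is ``respectful,'' meaning constant on the convex hull of nearby points with the same label. Large networks can fit arbitrary labels \cite{zhang} and need not be respectful. The open problem behind \cite{rajput} is to enforce margin on general classifiers, efficiently and with a proof.

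We show that DA can do this with no assumption on the model class or the training algorithm, provided that it is used both in training and at test time, and that the two uses share their randomness.

\subsection{Contributions}

Suppose that all we know about a classifier $f$ is that it fits the augmented data. Then $f$ may be wrong everywhere outside a finite set, so $f$ itself may have no margin. We therefore allow a \emph{test-time rule}, such as a vote of $f$ over perturbations of the test point. The rule has no access to the training set. We ask:
\begin{center}
\emph{Can augmentation and voting guarantee large margin for an arbitrary classifier?}
\end{center}

\paragraph{Nearly optimal margin for every classifier.}
Our main result is that they can (Theorems \ref{thm:main} and \ref{thm:fraction}). No classifier has margin above $\gamma^*$, half the distance between the classes. Fix $c<1$ and $\beta>c^2/(1-c^2)$. For $d\ge\log n$, we show that
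\[
N=O\big(d\,(n^2d)^{\beta}\big)
\]
coupled Gaussian perturbations per point force margin $c\gamma^*$ on the vote of every classifier that fits them. The method runs in polynomial time and depends on the data only through $n$ and a noise level. If the noise level is calibrated to the best \emph{linear} margin, we obtain a fraction $c$ of that margin and the augmented data stay linearly separable.

\paragraph{Bounded perturbations.}
With $N$ perturbations of norm at most $r$, where $d\ll N\le e^{o(d)}$, we force margin $(1-o(1))\,r\sqrt{2\log(N/d)/d}$ (Corollary \ref{cor:bounded}). This is the rate of \cite{rajput} without the respectfulness assumption. No augmentation method and test-time rule can force more than $r\sqrt{2\log(6N)/d}$ (Theorem \ref{thm:radius}).

\paragraph{Lower bounds on the number of augmentations.}
Even with perturbations of unlimited norm, a fraction $c>1/\sqrt m$ of the optimal margin requires $\Omega(n^{2/(m-1)})$ perturbations per point, for every integer $m\ge2$ (Theorem \ref{thm:n}). This matches our exponent as $c\downarrow1/\sqrt m$. For example, slightly more than half of the optimal margin costs about $n^{2/3}$ perturbations per point when $\log n\ll d\le n^{o(1)}$. If one only wants some positive margin from bounded perturbations, with certainty, the number needed is $\Theta(\sqrt d)$ (Theorem \ref{thm:sqrt}).

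\subsection{Related Work}

Charles et al.\ \cite{charles} extended the worst-case view of \cite{rajput} to adversarial training of linear models, and showed that an arbitrary ERM may need exponentially many rounds. Other guarantees restrict the capacity of the model. This is so for reductions from robust to ordinary learning \cite{mhs}, for the perturb-and-smooth learner of Ashtiani et al.\ \cite{apu}, for the recent optimal sample bounds in robust learning \cite{montasser,hs}, and for the analysis of partial group augmentation in \cite{twj}. Those works concern generalization. Like \cite{rajput}, we study the margin on the training set.

Randomized smoothing \cite{lecuyer,cohen} certifies the Gaussian vote of any $f$ that is accurate under fresh noise. Fitting finitely many noisy points does not imply such accuracy, because a finite set has measure zero. The earlier method closest to ours is the deterministic smoothing of Levine and Feizi \cite{lf}, which votes over shifted grids and allows any $f$. It is designed for the $\ell_1$ norm, and in our setting it gives $\ell_2$ margin of order $r/d$.

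Our coupling is modeled on the Poisson matching lemma of Li and Anantharam \cite{la}, which gives Lemma \ref{lem:list} below except for the running time. That construction takes time exponential in $d$, as do the related roundings of Kindler et al.\ \cite{korw}; see the discussion in \cite{hikly}. Merging and thinning lists along a binary tree is an idea from Wagner's algorithm \cite{wagner} and divide-and-conquer sequential Monte Carlo \cite{lindsten}. Sets that intersect for near points and not for far ones are known as locality-sensitive filters \cite{bdgl,alrw}, and our proof of Theorem \ref{thm:n} uses small noise on the hypercube, as in \cite{owz}. Theorem \ref{thm:sqrt} uses quorum systems \cite{maekawa}, shifted covers \cite{ostrand}, and the Lebesgue covering theorem, whose relevance to rounding is studied in \cite{vw}.

\section{Margin via Augmentation and Voting}\label{sec:setup}

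We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for Euclidean distance, and $G$ for a standard Gaussian vector in $\R^d$. Logarithms are natural. A training set is a finite set $S\subseteq\R^d\times\{\pm1\}$, and $X_+,X_-$ are its two classes, one of which may be empty. A classifier is any function $f:\R^d\to\{\pm1\}$. Let $\mR(S)$ be the set of all classifiers that fit $S$.

\paragraph{Margin.} The margin of $f$ on $S$ is $\gamma_f(S)=\min_{(x,y)\in S}\dist(x,f^{-1}(-y))$. Its largest possible value is
\[
\gamma^*(S)=\tfrac12\dist(X_+,X_-),
\]
which the nearest neighbor classifier attains.

\begin{definition}
An \emph{augmentation scheme of size $N$} is a pair $(A,T)$. The map $A$ assigns to each $x\in\R^d$ a set $A(x)$ of at most $N$ points of $\R^d$. The test-time rule $T$ assigns to each classifier $f$ a classifier $T[f]$. The scheme is \emph{$r$-bounded} if every point of $A(x)$ is within distance $r$ of $x$. It is a \emph{voting scheme with $M$ votes} if $T[f](z)$ is the majority of $f(a_1(z)),\dots,f(a_M(z))$ for some maps $a_j:\R^d\to\R^d$.
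\end{definition}

In a random scheme, $A$ and $T$ depend on a common seed that is independent of the data. We assume that the points of $A(x)$ are measurable functions of $x$ and the seed. Put
\[
\bar A(x)=\{x\}\cup A(x),\qquad \Saug=\{(v,y): (x,y)\in S,\ v\in\bar A(x)\}.
\]

\begin{definition}
The \emph{worst-case margin} of a scheme on $S$ is
\[
\alpha(S)=\inf_{f\in\mR(\Saug)}\gamma_{T[f]}(S),
\]
with $\alpha(S)=-\infty$ if $\mR(\Saug)$ is empty.
\end{definition}

A lower bound on $\alpha(S)$ applies to every ERM over every model class that can fit $\Saug$. We say that the scheme \emph{protects $(x,y)$ at radius $\rho$} if $\alpha(\{(x,y)\})\ge\rho$. This means that whenever $f=y$ on $\bar A(x)$, we have $T[f](z)=y$ for all $z$ with $\|z-x\|<\rho$. If every point of $S$ is protected at radius $\rho$ and no point of $\Saug$ has both labels, then $\alpha(S)\ge\rho$.

\begin{question}
How large can $\alpha(S)$ be for a scheme of size $N$, and can an efficient scheme attain this value?
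\end{question}

Section \ref{sec:lower} gives limits that hold for all test-time rules. Section \ref{sec:upper} gives an efficient voting scheme that approaches them. Full proofs are in the appendices.

\section{How Many Augmented Points Are Needed?}\label{sec:lower}

All our lower bounds start from one observation.

\begin{lemma}\label{lem:overlap}
If a scheme protects $(x,1)$ and $(x',-1)$ at radius $\rho$, and $\|x-x'\|<2\rho$, then $\bar A(x)\cap\bar A(x')\neq\emptyset$.
\end{lemma}

Indeed, if the sets were disjoint, some $f$ would equal $1$ on the first and $-1$ on the second, and $T[f]$ would have to take both values at $(x+x')/2$.

So nearby inputs must receive some \emph{identical} augmented points. Adding Gaussian noise vectors to the inputs almost surely fails this test, whether the vectors are fresh for each input or reused. Ordinary noise augmentation therefore forces no margin on arbitrary classifiers, whatever is done at test time.

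\paragraph{Positive margin.} Without a test-time rule, linear classifiers need at least $d+1$ augmented points \cite[Theorem 1]{rajput}. With one, the number needed per training point is much smaller than $d$, even for arbitrary classifiers.

\begin{theorem}\label{thm:sqrt}
Let $r>0$.
\begin{enumerate}
\item[(a)] If a deterministic $r$-bounded scheme of size $N$ protects every labeled point at some common radius $\rho>0$, then $N+1\ge\sqrt{d+1}$.
\item[(b)] There is such a scheme of size $2\sqrt{2d}$, computable in polynomial time.
\end{enumerate}
\end{theorem}

For (a), we turn the scheme into a cover of $\R^d$ by bounded closed sets with overlap at most $(N+1)^2$. For (b), each training point writes its label on a quorum of grid points, and any two quorums intersect.

\paragraph{Bounded perturbations.} Theorem 4 of \cite{rajput} bounds the margin that spherical noise forces on linear classifiers. A bound of the same form holds for every scheme.

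\begin{theorem}\label{thm:radius}
Suppose that a random $r$-bounded scheme of size $N\ge1$ protects each labeled point at radius $\rho$ with probability at least $2/3$. Then
\[
\rho\le r\sqrt{\frac{2\log(6N)}{d}}.
\]
\end{theorem}

Theorems \ref{thm:sqrt}(a) and \ref{thm:radius} use only training sets with one point. With $2N$ in place of $N$, they therefore also apply when the augmentation may look at the labels and at the whole training set. To see this, let $A(x)$ be the union of the points added to $\{(x,1)\}$ and to $\{(x,-1)\}$.

\paragraph{A fraction of the optimal margin.} Theorem \ref{thm:radius} suggests taking $r$ much larger than $\gamma^*(S)$. The obstacle is then that points with different labels may receive a common augmented point. This forces $N$ to grow polynomially with the number of training points.

\begin{theorem}\label{thm:n}
Let $m\ge2$ be an integer and $c>1/\sqrt m$. There is a constant $C=C(c,m)$ such that the following holds for $n\ge2$, $d\ge C\log n$ and $\gamma>0$. Suppose that a random scheme of size $N$ satisfies $\PP(\alpha(S)\ge c\gamma)\ge0.95$ for every $S$ with $|S|\le n$ and $\gamma^*(S)\ge\gamma$. Then
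\[
N+1>\tfrac1{20}\,(n/4)^{2/(m-1)}.
\]
\end{theorem}

To sketch the proof, consider a random walk whose steps have length just below $2c\gamma$. By Lemma \ref{lem:overlap}, consecutive positions share an augmented point. Each further step keeps that point with probability of order at least $1/N$. After $m$ steps the walk has moved farther than $2\gamma$, and its endpoints share a point with probability of order at least $N^{1-m}$. We build a training set with about $n^2$ such pairs of endpoints.

\section{Coupled Random Perturbations}\label{sec:upper}

We now state the main result. Running times count operations on real numbers: arithmetic, comparisons, $\exp$, $\log$ and rounding. The seed consists of independent uniform numbers in $[0,1)$.

\begin{theorem}\label{thm:main}
For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that the following holds. Let $\sigma>0$, $t\ge1$, $\delta\in(0,1)$, and
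\[
N=C_\eta\big(d+\log(1/\delta)\big)\,e^{(1+\eta)t^2/2}.
\]
There is a random voting scheme of size $N$, with $O(d\log(2t)+\log(1/\delta))$ votes, that has these properties.
\begin{enumerate}
\item[(a)] For each $x\in\R^d$, with probability at least $1-\delta$ it protects both $(x,1)$ and $(x,-1)$ at radius $\sigma t$.
\item[(b)] For each $x\in\R^d$ and Borel set $B$, we have $\EE|A(x)\cap B|\le N\,\PP(x+\sigma G\in B)$.
\item[(c)] The seed, the set $A(x)$ and the voting points $a_j(z)$ can be computed in time $N^{C_\eta}$.
\end{enumerate}
\end{theorem}

The event in (a) does not depend on $f$. The classifier may be chosen by an adversary who knows the seed, and so may the test point. Part (b) says that the augmented points fall in any given set no more often, on average, than $N$ ordinary Gaussian perturbations. Hence, if some model errs with probability at most $\delta/(nN)$ under Gaussian noise at each of $n$ correctly classified training points, then it fits $\Saug$ with probability at least $1-\delta$.

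\paragraph{Nearly optimal margin.} Choosing $\sigma$ as large as separability permits gives the following.

\begin{theorem}\label{thm:fraction}
Fix $c\in(0,1)$ and $\beta>c^2/(1-c^2)$. Let $n\ge1$, $\gamma>0$, $\delta\in(0,1)$ and $d_+=d+\log(n/\delta)$. There is a random voting scheme of size
\[
O_{c,\beta}\Big(d_+\,(n^2d_+/\delta)^\beta\Big),
\]
computable in time polynomial in $n$, $d$ and $1/\delta$, such that every $S$ with $|S|\le n$ and $\gamma^*(S)\ge\gamma$ satisfies
\[
\PP\big(\alpha(S)\ge c\gamma\big)\ge1-\delta .
\]
If $S$ has a linear separator with margin at least $\gamma$, then with probability at least $1-\delta$ we have both that $\alpha(S)\ge c\gamma$ and that this separator fits $\Saug$.
\end{theorem}

For $\log n\ll d\le n^{o(1)}$ and fixed $\delta$, the exponent of $n$ can be taken arbitrarily close to $2c^2/(1-c^2)$. As $c\downarrow1/\sqrt m$ this tends to $2/(m-1)$, the exponent in Theorem \ref{thm:n}.

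\begin{corollary}\label{cor:bounded}
Fix $\eta\in(0,1)$. Let $d\to\infty$ with $N/d\to\infty$ and $\log(nN/\delta)=o(d)$. For large $d$ there is a random $r$-bounded voting scheme of size $N$, computable in time polynomial in $N$, such that every $S$ with $|S|\le n$ and $\gamma^*(S)>r$ satisfies, with probability at least $1-\delta$,
\[
\alpha(S)\ge(1-\eta)\,r\sqrt{\frac{2\log(N/d)}{d}} .
\]
\end{corollary}

By Theorem \ref{thm:radius}, this is optimal up to a constant factor when $N\ge d^{1+\Omega(1)}$. The constant $\sqrt2$ is optimal when $N$ is superpolynomial in $d$.

\paragraph{The coupling.} Theorem \ref{thm:main} rests on a way to draw a perturbation of $z$ that probably lies in a short list of perturbations of $x$, when neither point is known to the other.

\begin{lemma}\label{lem:list}
Let $\eta\in(0,1]$, $t\ge1$ and $K=2000\exp((1+\eta)t^2/2+45t)$. There are random maps $x\mapsto A_0(x)\subseteq\R^d$ and $z\mapsto a_0(z)\in\R^d$, with a common seed and with $|A_0(x)|\le K$, such that:
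\begin{enumerate}
\item[(i)] $\PP(a_0(z)\in A_0(x))\ge3/4$ whenever $\|x-z\|\le t$;
\item[(ii)] $\EE|A_0(x)\cap B|\le K\,\PP(x+G\in B)$ for every $x$ and Borel set $B$;
\item[(iii)] the seed and both maps can be computed in time $(de^{t^2})^{O(1/\sqrt\eta)}$.
\end{enumerate}
\end{lemma}

Given the lemma, we take about $d$ independent copies. Then for every $z$ near $x$, most of the voting points of $z$ are training points attached to $x$. At these points $f$ has no freedom.

The difficulty is (iii). We need $t$ of order $\sqrt{\log(nd)}$, so the Gaussians centered at $x$ and $z$ are almost mutually singular, and we cannot afford to lose a constant factor in $t$. We build lists of candidate perturbations for blocks of coordinates, merge the blocks in pairs, and thin the list after each merge. For two inputs to keep the same candidates, the thinning must not depend on the input. For the lists to stay short, it should depend on the likelihood of the candidate, which does depend on the input. We resolve this by appending to each candidate a noisy record of its own log-likelihood, and thinning according to the record. The records make $x$ and $z$ easier to tell apart. The main estimate, Lemma \ref{lem:ratio}, shows that all of them together raise the effective squared distance from $t^2$ to at most $(1+\eta)t^2$.

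\section{Conclusion and Open Problems}

Data augmentation can force nearly optimal margin with no assumption on the classifier, in polynomial time, if the prediction is a vote and the perturbations of different inputs are coupled. Some test-time rule and some coupling are both necessary.

Several problems remain. Our running time has a very large exponent, and we do not claim that the scheme is practical. We have not determined the best margin of bounded schemes with $\sqrt d\ll N\le d^{1+o(1)}$, or the best exponent of $n$ when $1/c^2$ is far from an integer. Finally, our guarantees concern the training set. Theorem \ref{thm:main}(a) applies equally to a test point $x$ at which $f$ is correct on $\bar A(x)$, and it would be useful to know how often this happens for trained networks.

\appendix

\section{Mathematical Background}

Let $\varphi$ be the standard normal density and $g$ a standard normal variable. For $s\ge0$ we use the standard bounds
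\[
\PP(|g|\ge s)\le e^{-s^2/2},\qquad \PP(\|G\|\ge\sqrt d+s)\le e^{-s^2/2}.
\]
If $u$ is uniform on the unit sphere of $\R^d$, then $\PP(u_1\ge s)\le e^{-ds^2/2}$ \cite{ball}. We also use the Lebesgue covering theorem \cite{hw}: if finitely many closed sets cover a $d$-dimensional cube and none of them meets two opposite faces, then some point lies in at least $d+1$ of them.

A \emph{hash} on $\Z^q$ is a random function $U(k)=\langle a,k\rangle+a'\bmod1$, where $a\in[0,1)^q$ and $a'\in[0,1)$ are independent and uniform. Its values are uniform on $[0,1)$ and pairwise independent. Indeed, $U(k)$ is uniform given $a$, and for $k'\ne k$ the difference $U(k')-U(k)$ modulo $1$ is a uniformly distributed function of $a$.

For a random variable $X$, write $\|X\|_{L^2}=(\EE X^2)^{1/2}$. The next lemma is a special case of the Burkholder inequality.

\begin{lemma}\label{lem:mart}
Let $g_1,\dots,g_k$ be independent standard normal variables, and let $\theta_i$ be a bounded function of $g_1,\dots,g_{i-1}$. Put $Y=\sum_i\theta_ig_i$ and $V=\sum_i\theta_i^2$. Then $\EE Y^2=\EE V$ and $\|Y^2\|_{L^2}\le6\|V\|_{L^2}$.
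\end{lemma}

\begin{proof}
The partial sums $Y_i$ form a martingale, which gives the first claim. Since $Y_i^2$ is a submartingale,
\[
\EE[Y_i^4-Y_{i-1}^4]=\EE[6Y_{i-1}^2\theta_i^2+3\theta_i^4]\le6\,\EE[Y_i^2\theta_i^2]\le6\,\EE[Y^2\theta_i^2].
\]
Summing gives $\EE Y^4\le6\,\EE[Y^2V]$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Results in Section \ref{sec:lower}}

In this appendix $\bar N=N+1$, so that $|\bar A(x)|\le\bar N$.

\subsection{Proof of Theorem \ref{thm:sqrt}}

(a) Let $\Gamma$ be a lattice such that every point of $\R^d$ is at distance less than $\rho$ from $\Gamma$. For $p\in\Gamma$, let $\phi_p(z)$ be proportional to $\max(0,\rho-\|z-p\|)$, normalized so that $\sum_p\phi_p(z)=1$. For $v\in\R^d$, define
\[
q_v(z)=\sum_{p\in\Gamma:\ v\in\bar A(p)}\phi_p(z),\qquad F_v=\{z:q_v(z)\ge1/\bar N\}.
\]
Each $F_v$ is closed and lies within distance $r+\rho$ of $v$. Only finitely many of these sets meet a given cube. Since $\sum_vq_v(z)\le\bar N$, no point lies in more than $\bar N^2$ of them.

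These sets cover $\R^d$. Given $z$, choose $p$ with $\phi_p(z)>0$. By Lemma \ref{lem:overlap}, $\bar A(p)$ meets $\bar A(p')$ for every $p'$ with $\phi_{p'}(z)>0$. Hence $\sum_{v\in\bar A(p)}q_v(z)\ge1$, and $z\in F_v$ for some $v$. The Lebesgue covering theorem, applied to a cube of side greater than $2(r+\rho)$, gives $\bar N^2\ge d+1$.

(b) By scaling, assume $r=\sqrt d$. Let $k=\lceil\sqrt{2d}\rceil\ge2$, and consider the complete graph on $k$ vertices. A \emph{star} is the set of edges at one vertex. Any two stars share an edge.

Put $H=\binom k2(d+1)$ and $\rho=1/(5H)$. Divide the $H$ thresholds $0,1/H,\dots,(H-1)/H$ among the edges, giving each edge an ordered list of $d+1$ of them. For a threshold $\theta$, define
\[
c_\theta(x)=\big(\theta+\lfloor x_i-\theta\rfloor\big)_{i=1}^d,\qquad s_\theta(x)=\min_i\dist(x_i-\theta,\Z).
\]
Then $\|c_\theta(x)-x\|\le\sqrt d$. Each coordinate of $x$ is within $2\rho$ of at most one threshold modulo $1$. So at most $d$ thresholds have $s_\theta(x)\le2\rho$.

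For an edge $e$, let $j_e$ be the position of the first threshold on its list with $s_\theta(x)>2\rho$. Then $\sum_e(j_e-1)\le d$. Each edge lies in two stars, so some star satisfies
\[
\sum_{e\in\text{star}}j_e\le k-1+2d/k\le2\sqrt{2d}.
\]
Take the first such star. Let $A(x)$ consist of the points $c_\theta(x)$, where $\theta$ runs over the first $j_e$ thresholds of each edge $e$ in it.

At a test point $z$, let $a_e(z)=c_\theta(z)$, where $\theta$ is the first threshold of $e$ with $s_\theta(z)>\rho$. Set $T[f](z)=1$ if there is a star on which $f(a_e(z))=1$ for every edge, and $T[f](z)=-1$ otherwise.

Suppose $\|z-x\|<\rho$. The threshold $\theta$ that $z$ uses for $e$ has position at most $j_e$, because $s_\theta$ is $1$-Lipschitz. It satisfies $c_\theta(z)=c_\theta(x)$, because $s_\theta(z)>\rho$. So $a_e(z)\in A(x)$ for every $e$ in the star chosen by $x$. If $f=1$ on $A(x)$, this star gives $T[f](z)=1$. If $f=-1$ on $A(x)$, then every star contains an edge with value $-1$, and $T[f](z)=-1$. \qed

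\subsection{Proof of Theorem \ref{thm:radius}}

Fix $0<\rho'<\rho$. Let $x$ be uniform in $[-\Lambda,\Lambda]^d$, let $u$ be uniform on the unit sphere, and put $x'=x+2\rho'u$. By Lemma \ref{lem:overlap}, with probability at least $1/3$ there is a point $v\in\bar A(x)\cap\bar A(x')$. One of $x,x'$ is at least as close to $v$ as the other. Let $E(x,x')$ be the event that some $v\in\bar A(x)$ has $\|x'-v\|\le\|x-v\|$. We have shown
\[
1/3\le\PP(E(x,x'))+\PP(E(x',x)).
\]
The inequality $\|x'-v\|\le\|x-v\|$ is equivalent to $\langle u,v-x\rangle\ge\rho'$, and it fails for $v=x$. The vector $u$ is independent of $x$ and the seed, and $\|v-x\|\le r$. So the bound on spherical caps gives $\PP(E(x,x'))\le Ne^{-d\rho'^2/(2r^2)}$.

As $\Lambda\to\infty$, the total variation distance between the laws of $(x,x')$ and $(x',x)$ tends to zero. Hence $1/3\le2Ne^{-d\rho'^2/(2r^2)}$. Let $\rho'\uparrow\rho$. \qed

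\subsection{Proof of Theorem \ref{thm:n}}

Suppose that the conclusion fails, so that
\begin{equation}\label{eq:nlarge}
n^2\ge16\,(20\bar N)^{m-1}.
\end{equation}
In particular $n\ge18$. We find an admissible $S$ on which the scheme fails with probability greater than $0.05$.

\paragraph{A random walk.} A \emph{step} on $\{0,1\}^d$ flips each coordinate independently with probability $\lambda$. After $m$ steps, each coordinate has changed with probability $\lambda_m=(1-(1-2\lambda)^m)/2$. Since $\lambda_m/\lambda\to m>c^{-2}$ as $\lambda\to0$, we can fix $\lambda,\epsilon\in(0,1/2)$ such that
\[
(1+\epsilon)\lambda<c^2(1-\epsilon)\lambda_m .
\]
Scale the cube so that Hamming distance $(1-\epsilon)\lambda_md$ corresponds to Euclidean distance $2\gamma$. If $C$ is large, the Chernoff bound shows that each of the following fails with probability at most $1/(100n^2)$: one step moves less than $2c\gamma$, and $m$ steps move at least $2\gamma$.

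\paragraph{Marking the steps.} Fix the seed. For each unordered pair $\{x,x'\}$ of cube points with $\bar A(x)\cap\bar A(x')\ne\emptyset$, allowing $x=x'$, mark the pair with one element of this intersection. Let $p_v(x)$ be the probability that a step from $x$ has mark $v$. As long as there are $x$ and $v$ with $0<p_v(x)<1/(20\bar N)$, erase the mark $v$ from all pairs containing $x$.

Consider a step from a uniformly random point. One erasure lowers the probability that this step is marked by at most $2\cdot2^{-d}/(20\bar N)$. There are at most $2^d\bar N$ erasures, so the total loss is at most $0.1$. Before the erasures, a pair at distance less than $2c\gamma$ is marked with probability at least $0.9$ over the seed. This follows from Lemma \ref{lem:overlap} and the hypothesis for one-point sets. Hence, averaging over the seed,
\begin{equation}\label{eq:marked}
\PP(\text{a step from a uniform point is marked})\ge1-0.01-0.1-0.1=0.79 .
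\end{equation}

After the erasures, $p_v(x)>0$ implies $p_v(x)\ge1/(20\bar N)$. A step with mark $v$ leads to a point $x'$ with $p_v(x')>0$. So if $p_v(x)>0$, a walk of $j$ steps from $x$ has all its steps marked $v$ with probability at least $(20\bar N)^{-j}$. In that case its endpoint $x''$ has $v\in\bar A(x'')$.

\paragraph{The training set.} Let $k=\lfloor m/2\rfloor$, and let $z_+$ be uniform on the cube. If $m$ is even, put $z_-=z_+$. If $m$ is odd, let $z_-$ be one step from $z_+$. For each sign, run a $\mathrm{Poisson}(n/4)$ number of independent $k$-step walks from $z_\pm$, and let $X_\pm$ be the set of their endpoints. Call it a \emph{clash} if some point of $\Saug$ has both labels.

Suppose that $m=2k+1$. By \eqref{eq:marked}, with probability at least $0.79$ the pair $\{z_+,z_-\}$ has a mark $v$. For each sign, the number of walks with all steps marked $v$ is then Poisson with mean at least $\frac n4(20\bar N)^{-k}$, which is at least $1$ by \eqref{eq:nlarge}. So a clash has probability at least $0.79(1-e^{-1})^2>0.3$.

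Suppose that $m=2k$. By \eqref{eq:marked} and Markov's inequality, $\sum_vp_v(z_+)\ge1/2$ with probability at least $0.58$. Condition on a seed and a point $z_+$ for which this holds. For each sign and each $v\in\bar A(z_+)$, count the walks with all steps marked $v$. These counts are independent Poisson variables, with means $\nu_v\ge\frac n4p_v(z_+)(20\bar N)^{1-k}$. By the Cauchy--Schwarz inequality and \eqref{eq:nlarge},
\[
\sum_v\nu_v^2\ge\frac{n^2}{64\bar N}(20\bar N)^{2-m}\ge1 .
\]
Since $1-e^{-\nu}\ge\frac12\min(1,\nu)$, the conditional probability of no clash is at most
\[
\prod_v\big(1-(1-e^{-\nu_v})^2\big)\le\exp\Big(-\tfrac14\sum_v\min(1,\nu_v)^2\Big)\le e^{-1/4}.
\]
So a clash has probability at least $0.58(1-e^{-1/4})>0.12$.

The total number of walks exceeds $n$ with probability at most $(e/4)^{n/2}<0.04$. Any two points with opposite labels are distributed as the endpoints of an $m$-step walk. So with probability at least $0.95$ we have $|S|\le n$ and $\gamma^*(S)\ge\gamma$. In both cases, $S$ is admissible and has a clash with probability greater than $0.07$. Since $S$ is independent of the seed, some fixed admissible $S$ has $\alpha(S)=-\infty$ with probability greater than $0.05$. This is a contradiction. \qed

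\section{Proof of Results in Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:list}}

\paragraph{Step 1: A tree of coordinates.} Let $d'\ge2$ be the least power of two that is at least $\max(d,2)$, and put $D=d'^2$ and $h=\log_2D$. Define $\Psi:\R^d\to\R^D$ by padding $x$ with zeros to length $d'$, concatenating $d'$ copies, and dividing by $\sqrt{d'}$. Then $\Psi^{\mathsf T}\Psi$ is the identity.

Take the complete binary tree with leaves $1,\dots,D$. It has $2D-1$ nodes, the root has depth $0$, and the leaves have depth $h$. Write $J\preceq I$ if $J$ is $I$ or a descendant of $I$, and write $I_0,I_1$ for the children of an internal node $I$. Set
\[
\tau^2=\frac{10^8(h+t^2)}{\eta},\qquad b=2t+\sqrt{2\log(10^4D)},\qquad W=\tau b+\frac{b^2}2+1,\qquad L=10^8D^3e^{2W}.
\]
Note that $W=O((t^2+\log D)/\sqrt\eta)$.

A \emph{configuration} on $I$ is a real vector $\xi=(\xi_J)_{J\preceq I}$. For $x\in\R^d$, define functions of $\xi$ recursively by
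\[
\mu^x_I=\begin{cases}(\Psi x)_I,& I\text{ a leaf},\\[2pt] -\tau^{-1}\log(p^x_{I_0}p^x_{I_1}),& I\text{ internal},\end{cases}
\qquad g^x_I=\xi_I-\mu^x_I,\qquad p^x_I=\prod_{J\preceq I}\varphi(g^x_J).
\]
We omit the subscript when $I$ is the root. The function $\mu^x_I$ depends only on the coordinates strictly below $I$. Hence $p^x$ is a probability density, and under it the $g^x_J$ are independent standard normal variables. At an internal node, $\tau\xi_I$ is a noisy record of the negative log-likelihood of everything below it. Let $\Pi\xi\in\R^d$ be $\Psi^{\mathsf T}$ applied to the leaf coordinates of $\xi$. Under $p^x$, the point $\Pi\xi$ has the law of $x+G$.

Call a configuration on $I$ \emph{$x$-typical} if $|g^x_J|\le b$ for all $J\preceq I$.

\paragraph{Step 2: The records add little to the likelihood ratio.}

\begin{lemma}\label{lem:ratio}
Let $\|x-z\|\le t$ and draw $\xi$ from $p^z$. With probability at least $0.996$, the configuration $\xi$ is $x$-typical and $p^z(\xi)/p^x(\xi)\le K/2000$.
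\end{lemma}

\begin{proof}
Let $t_I$ be the norm of the restriction of $\Psi(z-x)$ to the leaves under $I$, and let $j$ be the depth of $I$. If $j\le h/2$, these leaves consist of whole copies, and $t_I^2\le2^{-j}t^2$. Otherwise they lie within one copy, and $t_I^2\le2^{-h/2}t^2$. In both cases $t_I^2\le2^{-j/2}t^2$. Therefore
\begin{equation}\label{eq:spread}
\sum_{I\text{ at depth }j}t_I^4\le2^{-j/2}t^4 .
\end{equation}

Put $g_J=g^z_J$ and $\theta_J=\mu^z_J-\mu^x_J$, so that $g^x_J=g_J+\theta_J$. Then
\begin{equation}\label{eq:R}
\log\frac{p^z_I}{p^x_I}=\sum_{J\preceq I}\Big(\theta_Jg_J+\frac{\theta_J^2}2\Big).
\end{equation}
At a leaf, $\theta_I=(\Psi(z-x))_I$. At an internal node, $-\tau\theta_I$ is the sum of \eqref{eq:R} over the two children.

We analyze a clipped version of this recursion. Let $\Delta_j=200(1+2^{-j/8}t^2)$. Set $\hat\theta_I=\theta_I$ at the leaves. For any node, put
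\[
Y_I=\sum_{J\preceq I}\hat\theta_Jg_J,\qquad V_I=\sum_{J\preceq I}\hat\theta_J^2 .
\]
For an internal node $I$ at depth $j$, put $Y'_I=Y_{I_0}+Y_{I_1}$ and $V'_I=V_{I_0}+V_{I_1}$. Let $c_I$ be the point of $[-\Delta_j,\Delta_j]$ nearest to $Y'_I+V'_I/2$, and set $\hat\theta_I=-c_I/\tau$. If $|c_I|<\Delta_j$ at every internal node, then $\hat\theta_J=\theta_J$ for all $J$, by induction from the leaves.

Order the nodes so that children precede parents. Each $\hat\theta_J$ is then a bounded function of earlier $g$'s, so Lemma \ref{lem:mart} applies to each pair $(Y_I,V_I)$ and $(Y'_I,V'_I)$. We have
\[
c_I^2\le\big(|Y'_I|+\min(V'_I/2,\Delta_j)\big)^2\le2Y_I'^2+\Delta_jV'_I ,
\]
and hence
\begin{equation}\label{eq:clip}
\|c_I^2\|_{L^2}\le(12+\Delta_j)\|V'_I\|_{L^2}\le2\Delta_j\|V'_I\|_{L^2}.
\end{equation}
Since $V_I=V'_I+c_I^2/\tau^2$, it follows that
\[
\|V_I\|_{L^2}\le\Big(1+\frac{2\Delta_j}{\tau^2}\Big)\big(\|V_{I_0}\|_{L^2}+\|V_{I_1}\|_{L^2}\big).
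\]
At a leaf $V_I=t_I^2$. By induction, for every node,
\begin{equation}\label{eq:V}
\|V_I\|_{L^2}\le e^\kappa t_I^2,\qquad\text{where}\quad\kappa=\frac2{\tau^2}\sum_{j<h}\Delta_j\le\frac{400(h+13t^2)}{\tau^2}\le\frac{\eta}{10^4}.
\end{equation}
The same bound holds for $V'_I\le V_I$. Let $Y$ and $V$ denote the values at the root. We now exclude four events, each of probability at most $0.001$.

\begin{enumerate}
\item \emph{Some $|c_I|$ equals $\Delta_j$.} By Markov's inequality, \eqref{eq:clip}, \eqref{eq:V} and \eqref{eq:spread}, this has probability at most
\[
\sum_I\frac{\EE c_I^4}{\Delta_j^4}\le\sum_I\frac{4e^{2\kappa}t_I^4}{\Delta_j^2}\le\frac{e^{2\kappa}}{10^4}\sum_{j\ge0}2^{-j/4}<0.001 .
\]
\item \emph{$V>(1+\eta)t^2$.} The variable $V-\|x-z\|^2$ is nonnegative, and by \eqref{eq:V} its mean is at most $2\kappa t^2$. So this has probability at most $2\kappa/\eta<0.001$.
\item \emph{$Y>45t$.} Since $\EE Y^2=\EE V\le2t^2$, this has probability at most $2/45^2<0.001$.
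\item \emph{Some $|g_J|$ exceeds $b-2t$.} This has probability at most $2D/(10^4D)<0.001$.
\end{enumerate}
Outside these events, $\theta_J=\hat\theta_J$ and $|\theta_J|\le\sqrt V\le2t$ for all $J$. So $|g^x_J|\le b$ for all $J$. By \eqref{eq:R},
\[
\log(p^z/p^x)=Y+V/2\le45t+(1+\eta)t^2/2=\log(K/2000).\qedhere
\]
\end{proof}

\paragraph{Step 3: The lists.} The seed contains a uniform shift $u_J\in[0,1)$ for each node, a hash $U_I$ for each internal node, and one further hash $U_*$. All are independent. A \emph{grid configuration} on $I$ is one with $\xi_J=(k_J+u_J)/L$ for integers $k_J$. The hash $U_I$ is applied to the integer vector $(k_J)_{J\preceq I}$, and $U_*$ to the vector of all the $k_J$.

Define the \emph{score} $s_I=\tau\xi_I$ at internal nodes, and $s_I=0$ at leaves. At internal nodes put
\[
\pi_I=L^{-2}\exp(s_{I_0}+s_{I_1}-s_I).
\]
A grid configuration on $I$ \emph{survives} if $U_J\le\pi_J$ at every internal node $J\preceq I$. Survival does not depend on any input point. Let $\mL_I(x)$ be the set of surviving $x$-typical grid configurations on $I$. Give them the weights
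\[
w^x_I=e^{s_I}p^x_I/L,\qquad\text{and put}\qquad Z_I=\sum_{\xi\in\mL_I(x)}w^x_I(\xi).
\]

Let $\xi$ be $x$-typical. At an internal node, $s_I=-\log(p^x_{I_0}p^x_{I_1})+\tau g^x_I$. Also $0\le-\log\varphi(g^x_I)\le b^2/2+1$ at every node. Hence $|s_I+\log p^x_I|\le W$ at every node, and $s_{I_0}+s_{I_1}-s_I\le3W$ at internal nodes. That is,
\begin{equation}\label{eq:weights}
e^{-W}/L\le w^x_I\le e^W/L,\qquad \pi_I\le1 .
\end{equation}

Given the shifts, an $x$-typical grid configuration on the root survives with probability $\prod_J\pi_J=L^{-2(D-1)}e^{-s}$, because the product telescopes. Multiplying by its weight gives $L^{-(2D-1)}p^x(\xi)$. Averaging over the shifts turns the sum over the grid into an integral. So for every measurable $\psi\ge0$,
\begin{equation}\label{eq:first}
\EE\sum_{\xi\in\mL(x)}w^x(\xi)\psi(\xi)=\int_{x\text{-typical}}\psi\,p^x\,d\xi\le\int\psi\,p^x\,d\xi .
\end{equation}

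The lists are computed from the leaves up. At a leaf, list the grid values within $b$ of $\mu^x_I$. At an internal node, a \emph{candidate} consists of an element of $\mL_{I_0}(x)$, an element of $\mL_{I_1}(x)$, and a grid value $\xi_I$ within $b$ of the resulting $\mu^x_I$. Keep the candidates with $U_I\le\pi_I$.

\begin{lemma}\label{lem:Z}
For each $x$, with probability at least $0.999$, every node satisfies $0.95\le Z_I\le1.05$. In that case $|\mL_I(x)|\le2Le^W$ for all $I$.
\end{lemma}

\begin{proof}
Let $\epsilon=1/(100D)$. The function $\varphi\mathbf 1_{[-b,b]}$ has total variation less than $1$, and its integral lies between $1-1/(10^4D)$ and $1$. So each of its Riemann sums with spacing $1/L$ is within $\epsilon$ of $1$. In particular $|Z_I-1|\le\epsilon$ at the leaves.

Call an internal node \emph{good} if $|Z_I-Z_{I_0}Z_{I_1}|\le2\epsilon Z_{I_0}Z_{I_1}$. A product of at most $2D$ factors from $[1-2\epsilon,1+2\epsilon]$ lies in $[0.95,1.05]$. So it suffices to show that all internal nodes are good with probability at least $0.999$.

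Fix $I$. Condition on the shifts and on the hashes strictly below $I$, and suppose that all internal nodes strictly below $I$ are good. Then $P=Z_{I_0}Z_{I_1}\ge0.95$. Each candidate at $I$ satisfies
\[
\pi_Iw^x_I=w^x_{I_0}w^x_{I_1}\,\varphi(g^x_I)/L .
\]
Summing first over $\xi_I$, we see that the conditional mean of $Z_I$ is within $\epsilon P$ of $P$. By pairwise independence and \eqref{eq:weights}, the conditional variance is at most $e^W/L$ times the mean. By Chebyshev's inequality, $I$ fails to be good with conditional probability at most
\[
\frac{(1+\epsilon)e^W}{L\epsilon^2P}\le\frac{0.001}{D}.
\]
If some node is not good, then there is one whose strict internal descendants are all good. A union bound over the $D-1$ internal nodes proves the first claim. The second follows from \eqref{eq:weights}.
\end{proof}

\paragraph{Step 4: The two maps.} Define
\[
\mathcal A(x)=\{\xi\in\mL(x):U_*\le (K/100)\,w^x(\xi)\},\qquad
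\mathcal T(z)=\{\xi\in\mL(z):U_*\le20\,w^z(\xi)\}.
\]
The computation \emph{aborts} if some list has more than $2Le^W$ elements. Set $A_0(x)=\Pi\mathcal A(x)$, unless the computation at $x$ aborts or $|\mathcal A(x)|>K$, in which case set $A_0(x)=\emptyset$. Set $a_0(z)=\Pi\xi$ for the lexicographically first $\xi\in\mathcal T(z)$. If the computation at $z$ aborts or $\mathcal T(z)$ is empty, set $a_0(z)=z$.

Each node has at most $(2Le^W)^2(2bL+1)$ candidates, and each candidate takes $O(D)$ operations. This proves (iii).

By \eqref{eq:first}, the expected number of $\xi\in\mathcal A(x)$ with $\Pi\xi\in B$ is at most $(K/100)\,\PP(x+G\in B)$. This proves (ii). It also gives $\PP(|\mathcal A(x)|>K)\le0.01$.

For (i), let $\|x-z\|\le t$. The conclusion of Lemma \ref{lem:Z} holds at both $x$ and $z$ with probability at least $0.998$. Condition on such an outcome of the shifts and the hashes $U_I$. Since $20w^z\le1$, the size of $\mathcal T(z)$ is a sum of pairwise independent indicators with mean at least $19$. By Chebyshev's inequality, $\mathcal T(z)$ is empty with conditional probability at most $1/19$.

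Call a configuration \emph{bad} if it is not $x$-typical or has $p^z/p^x>K/2000$. By \eqref{eq:first} and Lemma \ref{lem:ratio}, the expected number of bad elements of $\mathcal T(z)$ is at most $20\cdot0.004=0.08$. An element of $\mathcal T(z)$ that is not bad survives and is $x$-typical, so it lies in $\mL(x)$. It also has $U_*\le20w^z\le(K/100)w^x$, so it lies in $\mathcal A(x)$. Altogether,
\[
\PP\big(a_0(z)\notin A_0(x)\big)\le0.002+\tfrac1{19}+0.08+0.01<\tfrac14 .
\]
This proves (i) and completes the proof of Lemma \ref{lem:list}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By scaling, assume $\sigma=1$. Apply Lemma \ref{lem:list} with parameters $\eta/2$ and $t+1$, and take
\[
M=\big\lceil8d\log(10t)+8\log(1/\delta)\big\rceil
\]
independent copies $(A_0^{(j)},a_0^{(j)})$. Let $[z]$ be a point of $d^{-1/2}\Z^d$ nearest to $z$, so that $\|[z]-z\|\le1/2$. Define
\[
A(x)=\bigcup_{j=1}^MA_0^{(j)}(x),\qquad a_j(z)=a_0^{(j)}([z]).
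\]
We have $\log K=(1+\eta/2)t^2/2+O(t)$. So $MK\le N$ if $C_\eta$ is large enough, and (b) follows from Lemma \ref{lem:list}(ii). Since $N\ge de^{t^2/2}$ and $N\ge M$, part (c) follows from Lemma \ref{lem:list}(iii), after increasing $C_\eta$.

For (a), fix $x$. The points $[z]$ with $\|z-x\|\le t$ are the centers of cubes of volume $d^{-d/2}$ with disjoint interiors, all contained in the ball of radius $t+1$ around $x$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So there are at most $(\sqrt{2\pi e}\,(t+1))^d\le(10t)^d$ such points.

For each of them, the $M$ events $a_0^{(j)}([z])\in A_0^{(j)}(x)$ are independent, and each has probability at least $3/4$. By Hoeffding's inequality, more than half of them occur, except with probability $e^{-M/8}\le\delta(10t)^{-d}$. So with probability at least $1-\delta$, for every $z$ with $\|z-x\|\le t$, more than half of the points $a_j(z)$ lie in $A(x)$. On this event, any $f$ that equals $y$ on $A(x)$ has $T[f](z)=y$ for all such $z$. \qed

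\subsection{Proof of Theorem \ref{thm:fraction}}

Choose $\eta\in(0,1]$ so small that $\lambda=c^{-2}-1-\eta$ is positive and $(1+\eta)/\lambda\le\beta$. Put
\[
Q=C_\eta\big(d+\log(2n/\delta)\big),\qquad t=\max\Big\{1,\sqrt{2\lambda^{-1}\log(2n^2Q/\delta)}\Big\},\qquad\sigma=c\gamma/t .
\]
Apply Theorem \ref{thm:main} with failure probability $\delta/(2n)$. The size of the scheme is
\[
N=Qe^{(1+\eta)t^2/2}\le eQ\,(2n^2Q/\delta)^\beta ,
\]
and $Q=O_\eta(d_+)$. With probability at least $1-\delta/2$, every point of $S$ is protected at radius $\sigma t=c\gamma$.

Consider a closed halfspace at distance at least $\gamma$ from $x$. By Theorem \ref{thm:main}(b), the set $A(x)$ meets it with probability at most
\[
Ne^{-\gamma^2/(2\sigma^2)}=Qe^{-\lambda t^2/2}\le\frac{\delta}{2n^2}.
\]
For each ordered pair $x,x'$ of training points with opposite labels, apply this to $x$ and the halfspace of points at least as close to $x'$ as to $x$. If $S$ has a linear separator with margin at least $\gamma$, apply it also to each $x$ and the opposite closed side of the separator. There are at most $n^2$ events, so with probability at least $1-\delta/2$ none occurs. Then $\bar A(x)$ and $\bar A(x')$ are disjoint whenever the labels differ, so $\mR(\Saug)\neq\emptyset$. The linear separator, if there is one, fits $\Saug$. \qed

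\subsection{Proof of Corollary \ref{cor:bounded}}

For large $d$ we have $\log(2n/\delta)\le d$. Define $t$ by $N=2C_\eta d\,e^{(1+\eta)t^2/2}$, so that $t\to\infty$, and put
\[
\sigma=\frac{r}{\sqrt d+\sqrt{2\log(2nN/\delta)}} .
\]
Apply Theorem \ref{thm:main} with failure probability $\delta/(2n)$. This gives a scheme of size at most $N$. Delete from each $A(x)$ all points farther than $r$ from $x$. By Theorem \ref{thm:main}(b) and the tail bound for $\|G\|$, with probability at least $1-\delta/2$ nothing is deleted at any point of $S$. Since $r<\gamma^*(S)$, no point of $\Saug$ has both labels. Hence, with probability at least $1-\delta$,
\[
\alpha(S)\ge\sigma t=\frac{1-o(1)}{\sqrt{1+\eta}}\;r\sqrt{\frac{2\log(N/d)}{d}} .
\]
The first factor exceeds $1-\eta$ for large $d$. \qed

\end{document}
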